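# The Price of Last-Iterate Convergence for Constrained MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study discounted constrained Markov decision processes (CMDPs) with function approximation. Primal-dual methods return a mixture of policies, and much recent work seeks the same guarantees for one stationary (last-iterate) policy. We prove that this can be exponentially harder. Suppose the features represent the optimal action-value function of every Lagrangian reward. We first show that a near-optimal stationary log-linear policy always exists. We then show that, with $m$ constraints and horizon $H\ge \mathrm{poly}(m)$, finding any near-optimal stationary policy requires $H^{\Omega(m)}$ samples. This holds with two actions, one-hot features, Slater's condition and a generative model, even when all optimal value functions are given to the learner. The exponent is tight up to a constant factor, and on the same class a mixture needs only polynomially many samples. When the model is known, finding the log-linear policy is PPAD-hard. Finally, we show that the obstacle is stationarity: a log-linear policy whose multiplier follows a fixed time schedule can be learned with polynomial resources.

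## 1 Introduction

Reinforcement learning (RL) systems often have to respect limits on energy, cost or risk while they maximize reward. The CMDP [1] is the usual model for such problems. A standard way to solve it is to update Lagrange multipliers while an unconstrained RL method responds to them [2, 3]. This reduction needs nothing beyond the ability to solve unconstrained problems. However, its output is a *mixture*: one of the iterates is drawn at random and followed forever, and the drawn policy may be far from feasible.

This has led to methods with *last-iterate* guarantees, which return one stationary policy [4–9]. For log-linear policies, Lu, Lin, Chen and Vaswani [7] use the augmented Lagrangian (AL) to obtain a rate of $O(\varepsilon^{-6})$ gradient evaluations, and later improve it to $\tilde O(\varepsilon^{-3.5})$ [8]. Mondal and Aggarwal [6] obtain $\tilde O(\varepsilon^{-4})$ samples for general parameterizations. These results require an approximation error $\epsilon_{\rm bias}$ to be small at *every policy that the algorithm visits*, and [7] names this dependence as a main limitation. The mixture reduction has no such requirement. Hence we ask:

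*If the features are good enough to learn a mixture efficiently, are they good enough to learn one stationary policy efficiently?*

We show that they are not, and we determine the size of the gap.

**Contribution 1:** In Section 3, we show that a softmax of the optimal Lagrangian action values is near-optimal for a suitable multiplier. Given an unconstrained solver, this multiplier can be found with roughly $(H/\varepsilon)^{O(m)}$ samples. No assumption on $\epsilon_{\rm bias}$, coverage or strict feasibility is needed.

**Contribution 2:** In the same section, we show that the cost becomes polynomial if the multiplier may depend on the time step. The output is one Markov policy, with no random selection among iterates.

**Contribution 3:** In Section 4, we prove our main result: an $H^{\Omega(m)}$ lower bound for every algorithm that returns a stationary policy, under any parameterization. To our knowledge, it is the first sample-complexity separation between last-iterate and mixture guarantees for CMDPs. It also applies to the AL subproblem of [7].

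**Contribution 4:** In Section 5, we show that exact gradients do not remove the difficulty. For a known CMDP of polynomial size, finding a near-optimal log-linear policy is PPAD-hard.

## 2 Problem Formulation & Background

We consider a finite CMDP $(\mathcal S,\mathcal A,\mathcal P,\rho,\gamma,r,\{c_i\}_{i=1}^m,\{b_i\}_{i=1}^m)$ with $S$ states and $A\ge2$ actions. The reward $r$ and the constraint rewards $c_i$ take values in $[0,1]$. We write $H=1/(1-\gamma)$, and $V^\pi_c(\rho)=\mathbb E\sum_{t\ge0}\gamma^t c(s_t,a_t)$ with $s_0\sim\rho$.

**Problem 1.** Maximize $V_r^\pi(\rho)$ subject to $V^\pi_{c_i}(\rho)\ge b_i$ for all $i\in[m]$.

We assume that Problem 1 is feasible. Let $c_0=r$, let $b_0$ be the unknown optimal value, and let $V^\pi=(V^\pi_{c_i}(\rho))_{i=0}^m$. A policy is *$\varepsilon$-optimal* if $V^\pi_i\ge b_i-\varepsilon$ for $i=0,\dots,m$. A *stationary* policy is a map $\mathcal S\to\Delta_{\mathcal A}$, and a *time-dependent* policy is a sequence of such maps. Every mixture has the same value vector as some stationary policy [1].

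Let $\Lambda$ be the probability simplex in $\mathbb R^{m+1}$. For $\lambda\in\Lambda$, let $Q^*_\lambda$ and $V^*_\lambda$ be the optimal value functions of the unconstrained MDP with reward $\sum_i\lambda_ic_i$.

**Assumption 1 (Realizability).** There are known features $\varphi(s,a)\in\mathbb R^d$ such that $Q^*_\lambda$ is linear in $\varphi$ for every $\lambda\in\Lambda$.

Under realizability alone, unconstrained RL can already be hard [10]. To isolate the cost of the constraints, we assume a solver $\texttt{Oracle-RL}(\lambda,\epsilon_Q)$ that returns a linear function $\hat Q_\lambda$ with $\|\hat Q_\lambda-Q^*_\lambda\|_\infty\le\epsilon_Q$. In the following classical special case [11], this solver can be built from samples.

**Assumption 2 (Aggregation).** There is a known labeling $\chi:\mathcal S\to\mathcal O$ such that, for every $\lambda\in\Lambda$, $Q^*_\lambda(s,a)$ depends only on $(\chi(s),a)$.

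This is Assumption 1 with one-hot features and $d=|\mathcal O|A$. It makes $V^*_\lambda$ linear as well. A *sample* is a draw from $\rho$, or a query $(s,a)$ that returns the rewards and a draw from $\mathcal P(\cdot|s,a)$.

**Lemma 1.** Under Assumption 2, $\mathrm{poly}(d,H,1/\epsilon_Q)$ samples suffice, with probability $0.99$, to implement $\texttt{Oracle-RL}(\lambda,\epsilon_Q)$ for all $\lambda$ simultaneously.

## 3 Policy Optimization with an Unconstrained Oracle

### 3.1 A Fixed Multiplier

For a temperature $\tau>0$, define
$$\pi_\lambda(a|s)\propto\exp\big(Q^*_\lambda(s,a)/\tau\big).$$
Under Assumption 1, this policy is log-linear.

**Theorem 1.** (a) For every $\tau>0$, there is a $\lambda\in\Lambda$ such that $\pi_\lambda$ is $(\tau H\log A)$-optimal.

(b) Under Assumption 1, for $\varepsilon\in(0,1]$, an $\varepsilon$-optimal stationary log-linear policy can be found with probability $0.9$ using $(2H\log(2A)/\varepsilon)^{O(m)}$ oracle calls and samples.

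*Proof Sketch:* The map $\lambda\mapsto V^{\pi_\lambda}-b$ is continuous, and its inner product with $\lambda$ is almost nonnegative. As in the Gale–Nikaido–Debreu argument for market equilibria [12], Brouwer's theorem gives a point at which every coordinate is almost nonnegative. A grid search finds it. The complete proof is in Appendix A. ∎

### 3.2 A Scheduled Multiplier

The search above is expensive because one multiplier controls both the current action and the distribution of the current state. If multipliers are chosen one time step after another, the state distribution is already fixed, and each choice is a convex problem.

Given $\pi_0,\dots,\pi_{t-1}$, let $d_t$ be the law of $s_t$, and let $v_t\in\mathbb R^{m+1}$ be the expected discounted rewards collected before time $t$. Define
$$\Phi_t(\lambda)=\langle\lambda,v_t-b\rangle+\gamma^t\tau\,\mathbb E_{s\sim d_t}\log\sum_a\exp\big(Q^*_\lambda(s,a)/\tau\big).$$

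> **Algorithm 1: Scheduled Multipliers**
>
> **Input:** a guess for $b_0$, and parameters $T,\tau,\xi,\epsilon_Q$.
>
> For $t=0,\dots,T-1$:
> 1. Find $\lambda_t$ with $\Phi_t(\lambda_t)\le\min_\Lambda\Phi_t+\xi$.
> 2. Set $\pi_t(a|s)\propto\exp(\hat Q_{\lambda_t}(s,a)/\tau)$.
>
> **Return:** the policy that uses $\pi_{\min\{t,T-1\}}$ at time $t$.

**Theorem 2.** Under Assumption 1, let $\varepsilon\in(0,1]$. Running Algorithm 1 over a grid of guesses yields an $\varepsilon$-optimal time-dependent log-linear policy with probability $0.9$, using $\mathrm{poly}(m,H,\log A,1/\varepsilon)$ oracle calls and samples. The same bound holds for finding an $\varepsilon$-optimal mixture.

*Proof Sketch:* We track the best margin that can still be achieved after the first $t$ steps. By the minimax theorem, some one-step rule nearly preserves this margin. By strong concavity of the entropy, $\pi_t$ is close to that rule. The statement on mixtures is standard [2, 3]. See Appendix A. ∎

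## 4 The Lower Bound for Stationary Policies

We now show that the exhaustive search in Theorem 1 cannot be avoided. The hard CMDP observes the policy and reacts to it in a way that no optimal value function can detect.

### 4.1 Three Equivalent Roots

The CMDP has actions $\{0,1\}$ and $N$ *blocks*. Each block has seven labels: three roots $R_0,R_1,R_2$ and four leaves $X,Y,E_1,E_2$. A root leads to a leaf, and a leaf produces an outcome in $\{1,2,3\}$.

| Label | $R_0$ | $R_1$ | $R_2$ | $X$ | $Y$ | $E_1$ | $E_2$ |
|---|---|---|---|---|---|---|---|
| Action 0 | $X$ | $X$ | $E_1$ | 1 | 2 | 1 | 2 |
| Action 1 | $Y$ | $E_2$ | $Y$ | 3 | 3 | 1 | 2 |

The constraint reward $c_{ik}$ is $1$ when block $i$ produces outcome $k$, and $0$ otherwise. We set $r=0$.

Every outcome is reachable from every root, so an optimal Lagrangian policy values the three roots equally. A stochastic policy need not. A *label policy* is a stationary policy that depends only on the label. For such a policy, let $P_{ij}$ be the law of the outcome starting from root $R_j$ of block $i$. Let $\mathbf u=(\frac13,\frac13,\frac13)$.

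**Lemma 2.** For every label policy and every block $i$, $\max_j\|P_{ij}-\mathbf u\|_\infty>1/30$.

*Proof.* Suppose not. Let $x$ and $y$ be the probabilities of action 1 at $X$ and $Y$. Then $x=P_{i1}(3)/(1-P_{i1}(2))\ge 9/21=3/7$. Using $R_2$ in the same way gives $y\ge3/7$. Hence $P_{i0}(3)\ge\min\{x,y\}\ge3/7>\frac13+\frac1{30}$, a contradiction. ∎

### 4.2 An Environment That Tests the Policy

Fix $\delta\in(0,1)$ and *rules* $J_1,\dots,J_N:[0,1]^{N\times3}\to\{0,1,2\}$. Set
$$\eta=\frac1{240N},\qquad L=\Big\lceil\frac{270N^2}{\eta^3\delta^2}\Big\rceil,\qquad \kappa=\frac{\gamma^{2NL}}N .$$
We require $H\ge4NL$, so that $\kappa\ge1/(2N)$. Define the *scores* of a label policy by
$$\tilde P_{ij}=\frac{1-\kappa}{3}\sum_{j'}P_{ij'}+\kappa P_{ij},\qquad q_{ij}=\mathrm{clip}_{[0,1]}\Big(2-\frac{\|\tilde P_{ij}-\mathbf u\|_\infty}{\eta}\Big).\tag{1}$$

The process begins in a start state with its own label, where the environment draws a uniform *target* $I\in[N]$. It then proceeds in rounds $t=0,1,\dots$. Round $t$ visits a root at time $2t+1$ and a leaf at time $2t+2$. The block of each round is uniform and independent of the past. The root within that block is chosen as follows.

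1. **Observation ($t<NL$).** The root is uniform. During rounds $(i-1)L,\dots,iL-1$, the environment counts the rounds with block $i$, root $j$ and outcome $k$. It sets $\hat P_{ij}(k)$ to $3N/L$ times this count. Substituting $\hat P$ in (1) gives estimated scores $\hat q$.
2. **Testing ($t\ge NL$).** If the block is $I$, the root is $R_j$ with $j=J_I(\hat q)$. Otherwise the root is uniform.

A state consists of a label and the environment's finite *memory*. With $W=\gamma^2/(1-\gamma^2)\in[H/4,H/2]$, the thresholds are
$$b_{ik}=\frac W{3N}-\varepsilon_0,\qquad \varepsilon_0=\frac{W\eta}{10N}=\frac{W}{2400N^2}.$$

**Lemma 3.** This CMDP satisfies Assumption 2, and $Q^*_\lambda$ does not depend on the rules. A fixed mixture of three deterministic label policies satisfies every constraint with slack $\varepsilon_0$.

Call $q\in[0,1]^{N\times3}$ *$\delta$-consistent* if the following hold for every $i$:

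- **(C1)** $\min_jq_{ij}=0$.
- **(C2)** If $J_i(q')=j$ for all $q'$ with $\|q'-q\|_\infty\le\delta$, then $q_{ij}=1$.

**Lemma 4.** If a label policy violates each constraint by at most $3\varepsilon_0$, then its scores are $\delta$-consistent.

Informally, every policy fails one of the three tests in each block, and a feasible policy must pass the test that the environment selects.

### 4.3 Encoding a Fixed-Point Problem

Let $\vartheta=10^{-6}$. A *$K$-field* is a $K$-Lipschitz map $G:\mathbb R^n\to\mathbb R^n$, in the Euclidean norm, such that
$$\|G(z)\|\le1\quad\text{and}\quad\langle z,G(z)\rangle\le\vartheta\qquad\text{for all }z.$$
A *solution* is a point with $\|G(z)\|<1$.

**Lemma 5.** There are absolute constants $c_1,C_1>0$ such that the following holds for $n,K\ge C_1$. A randomized algorithm that queries a solution of every $K$-field with probability at least $1/2$ must make at least $K^{c_1n}$ queries.

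Any two roots of a block can be made uniform at the same time, so a single binary choice of root forces nothing. We use two nested choices, each driven by its own evaluation of $G$.

**Lemma 6.** There is an absolute constant $C_2$ such that the following holds for $N\ge C_2n$, $K\ge1$ and $\delta=\vartheta/(40K^2\sqrt N)$. There are rules that can be evaluated at any $q$ with two queries to a given $K$-field $G$. If $q$ is $\delta$-consistent with these rules, then one of the two queried points is a solution.

### 4.4 Putting Everything Together

**Theorem 3.** There are absolute constants $c,m_0>0$ such that the following holds for all $m\ge m_0$ and $H\ge m^{15}$. There is a family of CMDPs with $m$ constraints, two actions and $\log S=O(m\log H)$ such that:

1. Every member satisfies Slater's condition, and Assumption 2 with $d\le5m$.
2. The members differ only in their transitions. They have the same functions $Q^*_\lambda$, and one mixture of three deterministic policies is optimal for all of them.
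3. Let $\varepsilon\le H/(1100m^2)$. Any algorithm that returns an $\varepsilon$-optimal stationary policy with probability at least $2/3$ on every member must use at least $H^{cm}$ samples.

*Proof Sketch:* By Lemmas 4 and 6, a nearly feasible label policy reveals a solution of $G$. Each sample can be simulated with two queries to $G$, so Lemma 5 gives the bound for label policies. To cover all stationary policies, we hide the memory behind random state names. Any policy that the learner can output then behaves like a label policy. The complete proof is in Appendix D. ∎

Combining Lemma 1 with Theorems 1–3 gives the following characterization.

**Corollary 1.** Let $m\ge m_0$, $H\ge m^{15}$, $5m\le d\le H$ and $1/H\le\varepsilon\le1$. Over CMDPs that satisfy Assumption 2 with at most $d$ features, the minimax sample complexity is as follows.

| Output | Samples |
|---|---|
| Mixture | $H^{O(1)}$ |
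| One time-dependent log-linear policy | $H^{O(1)}$ |
| One stationary policy (log-linear or arbitrary) | $H^{\Theta(m)}$ |

The lower bound also applies to a single AL subproblem. With zero multipliers and penalty $\beta$, the AL of a hard instance is $-\frac\beta2\sum_i\min\{V^\pi_{c_i}(\rho)-b_i,0\}^2$, and its maximum is $0$. A policy within $\beta/2$ of this maximum is $1$-optimal for Problem 1.

**Corollary 2.** On the family of Theorem 3, finding a stationary policy that solves the first AL subproblem of [7] to accuracy $\beta/2$ requires $H^{cm}$ samples.

**Comparison to prior work:** Theorem 3 is consistent with [5–8] because our features do not represent the action values of stochastic policies. It shows that the approximation assumptions in those works cannot be replaced by realizability. Dual methods [4, 8] recover a stationary policy from an *entropy-regularized* solver. Theorem 3 shows that no efficient reduction to an unregularized solver exists. Known exponential bounds under linear $Q^*$ [10] come from the difficulty of learning $Q^*$, whereas here it is given.

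Stationarity is known to make equilibria of general-sum stochastic games PPAD-hard [13, 14]. Our result concerns a single agent. Hardness results for memoryless policies [15] and for constraints on subprocesses [16] concern other models, which lack the guarantee of Theorem 1. Calvo-Fullana et al. [17] vary the multiplier during execution to satisfy long-run average constraints. Algorithm 1 shares this idea, but computes a schedule in advance for discounted constraints.

Lemma 5 is a version of the path construction of Hirsch, Papadimitriou and Vavasis [18]. Randomized and Euclidean versions appear in [19–21], and we include a proof for the parameter range we need. Hiding structure behind random state names is also a known device [22].

## 5 Handling Exact Gradients

The rates in [7, 8] count gradient evaluations. When the model is given as a table, these can be computed in polynomial time, and a linear program finds an optimal tabular policy. Finding a policy in the log-linear class nevertheless remains hard.

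**Theorem 4.** The following problem is PPAD-hard. The input is an explicit two-action CMDP that satisfies Assumption 2 and Slater's condition, with $H$ and $1/\min_s\rho(s)$ polynomial in the input size. The output is a $1$-optimal stationary policy that depends only on the features. The same holds if the output is required to be log-linear.

*Proof Sketch:* We choose rules under which consistent scores yield an approximate Nash equilibrium of a sparse game. Each rule depends on six running statistics, so the environment needs only polynomially many memory states. See Appendix E. ∎

By Theorem 1, the required policy always exists. Unless every PPAD problem can be solved in polynomial time, no polynomial-time method finds it, even with exact gradients and a full-support initial distribution.

## 6 Conclusion

When optimal Lagrangian values can be represented and computed, mixtures and time-dependent policies have polynomial sample complexity. Stationary policies cost $H^{\Theta(m)}$. Efficient last-iterate methods therefore need few constraints, stronger assumptions on the features, or a nonstationary output such as a schedule.

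Our lower bound uses a horizon that is polynomial in $m$, and we have not optimized the exponent 15. The complexity at a constant discount factor remains open, as does the exact dependence on $\varepsilon$ when $H$ is fixed.

---

# Supplementary Material

## A Proofs for the Upper Bounds

We use three elementary facts. The first two follow from the performance difference lemma, and the third follows by differentiating the softmax.

- **(P1)** If two policies are within total variation $\xi$ at every state, their values differ by at most $H^2\xi$.
- **(P2)** If $\langle\pi(\cdot|s),Q^*_\lambda(s,\cdot)\rangle\ge V^*_\lambda(s)-\xi$ for all $s$, then $\pi$ loses at most $H\xi$ from every state for the reward $\sum_i\lambda_ic_i$. In particular, the greedy policy of $\hat Q_\lambda$ loses at most $2H\epsilon_Q$.
- **(P3)** Changing logits by at most $\xi$ changes their softmax by at most $\xi$ in total variation.

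**Selection.** It suffices to produce a list that contains an $\varepsilon/6$-optimal policy. Estimate all value vectors to accuracy $\varepsilon/3$ with truncated rollouts. Keep the candidates whose estimated constraint values are at least $b_i-\varepsilon/2$, and return the one with the largest estimated reward. The good candidate is kept, so the output is $5\varepsilon/6$-optimal. By Hoeffding's inequality, each candidate costs $\mathrm{poly}(H,1/\varepsilon)$ samples, times a logarithm of $m$ and the list length.

### Proof of Lemma 1

Choose one state for each label. Define an MDP on the labels using the rewards and next-label distributions of these states. By Assumption 2, $Q^*_\lambda$ satisfies the Bellman optimality equation of this MDP, so it is its optimal action-value function.

Estimate each of the $d$ transition rows to $\ell_1$-accuracy $\epsilon_Q/H^2$. By contraction of the Bellman operator, the optimal action values of the estimated MDP are within $\epsilon_Q$ of $Q^*_\lambda$ for every $\lambda$. ∎

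### Proof of Theorem 1

(a) Let $f(\lambda)=V^{\pi_\lambda}-b$. Since $\|Q^*_\lambda-Q^*_{\lambda'}\|_\infty\le H\|\lambda-\lambda'\|_1$, the map $f$ is continuous.

A softmax loses at most $\tau\log A$ against the maximum. An optimal policy of Problem 1 has value vector at least $b$, so $V^*_\lambda(\rho)\ge\langle\lambda,b\rangle$. Hence (P2) gives
$$\langle\lambda,f(\lambda)\rangle\ge-\tau H\log A .$$

By Brouwer's theorem, $\lambda\mapsto\mathrm{Proj}_\Lambda(\lambda-f(\lambda))$ has a fixed point $\lambda$. At this point, $\langle f(\lambda),\lambda'-\lambda\rangle\ge0$ for all $\lambda'\in\Lambda$. Taking $\lambda'$ to be the $i$-th vertex gives $f_i(\lambda)\ge-\tau H\log A$.

(b) Set $\tau=\varepsilon/(12H\log A)$ and $\epsilon_Q=\tau\varepsilon/(24H^2)$. Take an $\ell_1$-net of $\Lambda$ with radius $\epsilon_Q/H$ and size at most $(3H/\epsilon_Q)^{m+1}$. For each net point $\lambda'$, list the softmax of $\hat Q_{\lambda'}/\tau$.

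One of the functions $\hat Q_{\lambda'}$ is within $2\epsilon_Q$ of the function $Q^*_\lambda$ from (a). By (P1) and (P3), its policy is $\varepsilon/6$-optimal. Selection completes the proof. ∎

### Proof of Theorem 2

Try all multiples of $\varepsilon/18$ in $[0,H]$ as guesses. We analyze the largest guess that does not exceed the optimal value, and write $b_0$ for it. Set
$$T=\lceil H\log(18H/\varepsilon)\rceil,\quad \epsilon'=\frac{\varepsilon}{54T},\quad\tau=\frac{\epsilon'}{\log A},\quad\xi=\frac{\tau\epsilon'^2}{H^2},\quad\epsilon_Q=\frac{\xi}{16H}.$$

**The margin is nearly preserved.** Define
$$M_t=\min_{\lambda\in\Lambda}\big\{\langle\lambda,v_t-b\rangle+\gamma^t\mathbb E_{d_t}V^*_\lambda\big\},\qquad F(\pi,\lambda)=\langle\lambda,v_t-b\rangle+\gamma^t\mathbb E_{d_t}\langle\pi,Q^*_\lambda\rangle .$$
Feasibility gives $M_0\ge0$, and the Bellman equation gives $M_{t+1}=\min_\lambda F(\pi_t,\lambda)$. Adding the entropy $\mathcal H$ of the action distribution,
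$$F_\tau(\pi,\lambda):=F(\pi,\lambda)+\tau\gamma^t\mathbb E_{d_t}\mathcal H(\pi)=\Phi_t(\lambda)-\tau\gamma^t\,\mathbb E_{d_t}\mathrm{KL}(\pi\|\pi_\lambda).$$

The function $F_\tau$ is concave in $\pi$. It is convex in $\lambda$, because $Q^*_\lambda(s,a)$ is a maximum of linear functions of $\lambda$. The minimax theorem gives a rule $\pi^\star$ with
$$F_\tau(\pi^\star,\lambda)\ge\min_\Lambda\Phi_t\ge M_t\qquad\text{for all }\lambda .$$

Taking $\lambda=\lambda_t$ shows that $\tau\gamma^t\mathbb E_{d_t}\mathrm{KL}(\pi^\star\|\pi_{\lambda_t})\le\xi$. By Pinsker's inequality and (P3), for every $\lambda$,
$$F(\pi_t,\lambda)\ge M_t-\tau\log A-H\sqrt{\xi/\tau}-H\epsilon_Q/\tau\ge M_t-3\epsilon'.$$
Thus $M_T\ge-\varepsilon/18$. Since $\gamma^TH\le\varepsilon/18$, evaluating at the vertices of $\Lambda$ gives $v_T\ge b-\varepsilon/9$ in every coordinate. Including the error in the guess, the policy is $\varepsilon/6$-optimal.

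**Minimizing $\Phi_t$.** Given $\lambda$, let $\nu$ follow $\pi_0,\dots,\pi_{t-1}$, then the softmax $\hat\pi$ of $\hat Q_\lambda/\tau$ for one step, and then the greedy policy of $\hat Q_\lambda$. The affine function
$$\lambda'\mapsto\langle\lambda',V^\nu-b\rangle+\tau\gamma^t\mathbb E_{d_t}\mathcal H(\hat\pi)$$
lies below $\Phi_t$. At $\lambda$, it is within $2\epsilon_Q+2H\epsilon_Q\le\xi/4$ of $\Phi_t$. Rollouts estimate its slope to accuracy $\xi/8$ in each coordinate.

Run exponentiated gradient on these estimated slopes. After $O(H^2\log(m+1)/\xi^2)$ steps, the average regret is at most $\xi/2$. By convexity, the average iterate has suboptimality at most $\xi/2+2\cdot\xi/8+\xi/4=\xi$. A union bound over the polynomially many estimates, followed by selection, proves the first claim.

**Mixtures.** Run exponentiated gradient on estimates of $V^{\nu_k}-b$, where $\nu_k$ is greedy for the current multiplier $\lambda^k$. By (P2), $\langle\lambda^k,V^{\nu_k}-b\rangle\ge-2H\epsilon_Q$. With the same parameters, the regret bound shows that the uniform mixture has value vector at least $b-\xi$. Selection again completes the proof. ∎

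## B Proofs for the Testing Environment

### Proof of Lemma 3

Let $\bar\lambda=\frac1N\sum_i\max_k\lambda_{ik}$ and $U=\gamma\bar\lambda/(1-\gamma^2)$. Define candidate action values as follows:

- A leaf action of block $i$ with outcome $k$ has value $\lambda_{ik}+\gamma U$.
- A root action has $\gamma$ times the largest action value of the leaf that it reaches.
- Both actions at the start state have value $\gamma U$.

All three outcomes are reachable from each root. Hence every root of block $i$ has state value $\gamma\max_k\lambda_{ik}+\gamma^2U$. The next block is always uniform, so the next root has expected value $\gamma\bar\lambda+\gamma^2U=U$, whatever the memory is. The candidate therefore satisfies the Bellman optimality equation and equals $Q^*_\lambda$.

For each $k$, some deterministic label policy always produces outcome $k$. The leaf visits have total discount $\sum_t\gamma^{2t+2}=W$. The uniform mixture of these three policies thus gives every constraint the value $W/(3N)$. ∎

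### Proof of Lemma 4

**(C1).** Suppose $\|\tilde P_{ij}-\mathbf u\|_\infty\le2\eta$ for all $j$. The average $\bar P_i$ of the $P_{ij}$ is also the average of the $\tilde P_{ij}$, so $\|\bar P_i-\mathbf u\|_\infty\le2\eta$. By (1),
$$\|P_{ij}-\mathbf u\|_\infty\le4\eta/\kappa\le8N\eta=1/30\qquad\text{for all }j.$$
This contradicts Lemma 2. Hence some $q_{ij}$ is zero.

**(C2).** Under a label policy, the observation rounds are i.i.d. and independent of $I$. Each $\hat P_{ij}(k)$ is unbiased and has variance at most $3N/L$.

By Chebyshev's inequality, all $9N$ estimates are within $\eta\delta$ of their means, except with probability $27N^2/(L\eta^2\delta^2)\le\eta/10$. When they are, $\|\hat q-q\|_\infty\le\delta$.

The testing rounds have total discount $W\gamma^{2NL}$, and $I=i$ with probability $1/N$. Therefore
$$V^\pi_{c_{ik}}(\rho)=\frac WN\,\mathbb E\big[\tilde P_{i,J_i(\hat q)}(k)\big].$$

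Suppose $J_i=j$ throughout the $\delta$-ball around $q$. Then this expectation is within $\eta/10$ of $\tilde P_{ij}(k)$. By the assumed bound on the violation, it is also at least $\frac13-\frac{4\eta}{10}$. Hence $\tilde P_{ij}(k)\ge\frac13-\frac\eta2$ for all three $k$. These numbers sum to one, so $\|\tilde P_{ij}-\mathbf u\|_\infty\le\eta$ and $q_{ij}=1$. ∎

## C Proofs for the Fixed-Point Problem

### Proof of Lemma 5

All implicit constants are absolute. Let $R$ be large, and let $\zeta=C/R$ for a large constant $C$.

**Step 1: a long curve.** Let $n'=\lfloor(n-1)/3\rfloor$. In $\mathbb R^n$, fix three mutually orthogonal copies of $\mathbb R^{n'}$ and a unit vector $e$ orthogonal to them.

Take a maximal set of unit *codewords* in $\mathbb R^{n'}$ with $\|x\pm x'\|\ge2\zeta$ for distinct $x,x'$. Then $\mathrm{dist}(x,\mathbb Rx')\ge\zeta$. The codewords and their negatives form a $2\zeta$-net of the sphere. Projecting onto the unit ball of $\mathbb R^{n'-1}$ and comparing volumes, their number is
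$$D\ge\tfrac12(2\zeta)^{-(n'-1)}.$$

Let $\ell=\lfloor\sqrt D/3\rfloor$. Draw distinct codewords $x_0,\dots,x_\ell$ uniformly at random, and place $x_k$ in copy $k\bmod3$. Let $\psi(t)=\sin^2(\pi t/3)$ on $[0,3]$, and $\psi(t)=0$ elsewhere. For $0\le t\le\ell+1$, define
$$\Gamma(t)=R\Big[\sin\big(\tfrac\pi6\min\{t,3\}\big)\,e+\sum_{k=0}^\ell\psi(t-k)\,x_k\Big].$$

We have $\Gamma(0)=0$ and $\|\Gamma\|\le2R$, and $\Gamma'$ is $O(R)$-Lipschitz. The speed is $\Theta(R)$. For $t\le2$ this follows from the $e$-component, and for $t\ge2$ from $\sum_k\psi'(t-k)^2=\pi^2/6$.

The norm $\|\Gamma(t)\|$ is nondecreasing. Indeed, $\sum_k\psi(t-k)^2$ equals $\psi(t)^2$ on $[0,1]$, equals $\frac98-\psi(t+1)^2$ on $[1,2]$, and equals $\frac98$ afterwards.

For $t<t'$, we claim that
$$\|\Gamma(t)-\Gamma(t')\|=\Omega\big(R\min\{t'-t,\zeta\}\big).\tag{2}$$
There are three cases.

- If $t\le2$, the $e$-component gives the bound.
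- If $t\ge2$ and $t'-t\le2$, consider the vector of the norms of the three copies. It moves uniformly around a circle of radius $R\sqrt{3/8}$ with period 3, which gives the bound.
- Otherwise choose $k$ with $t-k\in[1,2]$, so that $\psi(t-k)\ge3/4$ and $t'-k>3$. At time $t'$, the copy that contained $x_k$ holds a multiple, possibly zero, of another codeword. The distance is at least $\frac34R\zeta$.

**Step 2: nearest points.** In this step, parameterize $\Gamma$ by arc length. Its unit tangent $v$ is $O(1/R)$-Lipschitz.

Let $z,z'$ be within distance 2 of the curve, with $\|z-z'\|\le1$ and nearest points at parameters $s<s'$. These nearest points are within distance 5 of each other. If $C$ is large enough, (2) gives $s'-s=O(1)$.

For large $R$, the function $h(\sigma)=\langle z-\Gamma(\sigma),v(\sigma)\rangle$ has derivative $-1+O(1/R)\le-\frac12$ almost everywhere on $[s,s']$. First-order optimality of the nearest points gives $h(s)\le0$ and $h(s')\ge-\|z-z'\|$. Hence $s'-s\le2\|z-z'\|$. In particular, the nearest point is unique.

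**Step 3: the field.** Let $y$ be $z$ minus its nearest point on the curve, and let $v$ be the unit tangent there. Define
$$G_0(z)=\begin{cases}(1-\frac32\|y\|)\,v-y,&\|y\|\le1,\\ -(2-\|y\|)(\frac12v+y)-(\|y\|-1)\,z,&1\le\|y\|\le2,\\ -z,&\text{otherwise.}\end{cases}$$
The cases agree on their boundaries. By Step 2, $G_0$ is $O(R)$-Lipschitz.

We show that $\|G_0(z)\|\ge1/8$ unless $z$ is within distance 2 of the final endpoint. Since $0$ lies on the curve, $\|z\|\ge\|y\|$, which handles the third case. For the first two cases we consider the location of the nearest point.

*The nearest point is interior.* Then $y\perp v$, and $\langle z,v\rangle\ge0$ because $\|\Gamma\|$ is nondecreasing. If $\|y\|\le1$, then
$$\|G_0\|^2=(1-\tfrac32\|y\|)^2+\|y\|^2\ge\tfrac4{13}.$$
Otherwise let $p=2-\|y\|$. Taking the inner product with $v$ gives $\|G_0\|\ge p/2$. The triangle inequality gives $\|G_0\|\ge(1-p)-\frac52p$. One of these bounds is at least $1/8$.

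*The nearest point is $0$.* Then $y=z$, $\langle z,v\rangle\le0$, and $G_0=\beta v-z$ for a scalar $\beta$. If $\beta\ge0$, then $\|G_0\|^2\ge\beta^2+\|z\|^2\ge\frac4{13}$. If $\beta<0$, then $\|G_0\|\ge\|z\|-|\beta|\ge\frac12$.

Let $G(z)$ be the projection of $8G_0(3Rz/\vartheta)$ onto the unit ball. If $3Rz/\vartheta$ is within distance 2 of the curve, then $\|z\|\le\vartheta$. Otherwise $\langle z,G(z)\rangle\le0$. Thus $G$ is an $O(R^2)$-field, and it is a $K$-field for a suitable $R=\Theta(\sqrt K)$. After rescaling, all its solutions lie within distance 2 of the final endpoint.

**Step 4: counting queries.** Reveal $x_0$ to the algorithm. A *probe* names a codeword. If that codeword is $x_k$, the probe reveals $x_0,\dots,x_{\min\{k+1,\ell\}}$. Otherwise it reports failure.

Three probes simulate a query to $G_0(z)$. In each copy, probe the codeword whose line is closest to that component of $z$.

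To verify this, suppose $z$ is within distance 2 of its nearest point $\Gamma(t)$. If $t\le1$, that part of the curve is known from $x_0$. Otherwise take $k$ with $t-k\in[1,2]$. The relevant component of $z$ is within distance 2 of $\mathbb Rx_k$. Its distance from every other codeword's line is at least $\frac34R\zeta-2>2$. So $x_k$ is probed, and the curve is revealed up to time $t$. In all cases, $G_0(z)$ can be computed from the revealed part of the curve. The same argument shows that querying a solution probes $x_\ell$.

Call a probe a *jump* if it names an unrevealed $x_k$. Without jumps, each probe extends the revealed prefix by at most one. Hence probing $x_\ell$ within fewer than $\ell$ probes requires a jump.

Before the first jump, each unrevealed entry is uniform on at least $D-2\ell$ codewords. The probability of a jump is therefore at most $\ell^2/(D-2\ell)\le1/3$. Success with probability $1/2$ requires at least $\ell/3$ queries, and $\ell/3\ge K^{c_1n}$ for large $n$ and $K$. ∎

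### Proof of Lemma 6

Write $\mathrm{avg}$ for the average over $i\in[N]$, and let $t_0=10^{-4}$. For $N\ge C_2n$, there are vectors $w_1,\dots,w_N\in\mathbb R^n$ such that every unit vector $x$ satisfies:

- **(W1)** $\mathrm{avg}\,\langle w_i,x\rangle^2\le4$.
- **(W2)** At least $N/4$ indices have $\langle w_i,x\rangle\ge\frac12$.
- **(W3)** At most $t_0N$ indices have $|\langle w_i,x\rangle|\le t_0$.

Indeed, apply Fact 1 with accuracy $t_0/10$. The Gaussian probability in (W2) exceeds $0.3$. The set in (W3) has Gaussian probability below $0.8t_0$ and is the difference of two nested halfspaces.

**The rules.** Given $q$, compute
$$z=\mathrm{avg}\;q_{i0}w_i,\qquad g_i=\langle w_i,G(z)\rangle,\qquad\alpha_i=q_{i0}\max\{-g_i-\vartheta,0\},$$
$$z'=\mathrm{avg}\;\alpha_i(q_{i1}-q_{i2})w_i,\qquad g'_i=\langle w_i,G(z')\rangle .$$
Set $J_i(q)=0$ if $g_i>0$. Otherwise set $J_i(q)=1$ if $g_i'>0$, and $J_i(q)=2$ if $g'_i\le0$.

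**Stability.** For $f\in\mathbb R^N$, let $|f|=(\mathrm{avg}\,f_i^2)^{1/2}$. By (W1), $\|\mathrm{avg}\,f_iw_i\|\le2|f|$ and $|\alpha|\le|g|\le2$.

Change $q$ by at most $\delta$ in each entry. Then $z$, $g$, $\alpha$, $z'$ and $g'$ change, in their respective norms, by at most
$$2\delta,\qquad4K\delta,\qquad6K\delta,\qquad20K\delta,\qquad40K^2\delta.$$
So each $g_i$ and $g'_i$ changes by at most $40K^2\sqrt N\delta=\vartheta$.

Now let $q$ be $\delta$-consistent, and suppose that $G(z)$ and $G(z')$ are both unit vectors.

**The first choice.** If $g_i\ge\frac12$, then stability and (C2) give $q_{i0}=1$. For every $i$, we have $q_{i0}g_i\ge-\alpha_i-\vartheta$. By (W2),
$$\vartheta\ge\langle z,G(z)\rangle=\mathrm{avg}\;q_{i0}g_i\ge\tfrac18-\mathrm{avg}\,\alpha_i-\vartheta .$$
Hence $\mathrm{avg}\,\alpha_i\ge0.1$.

**The second choice.** Let $\mathcal T=\{i:|g_i'|\le t_0\}$. By (W3) and Cauchy–Schwarz, $\mathrm{avg}\,\alpha_i\mathbf 1_{\mathcal T}(i)\le2\sqrt{t_0}=0.02$.

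Take $i\notin\mathcal T$ with $\alpha_i>0$. Then $g_i<-\vartheta$ and $q_{i0}>0$. If $g'_i>t_0$, then (C2) gives $q_{i1}=1$, and (C1) forces $q_{i2}=0$. If $g'_i<-t_0$, the same reasoning gives $q_{i2}=1$ and $q_{i1}=0$. In both cases, $(q_{i1}-q_{i2})g_i'>t_0$.

For $i\in\mathcal T$, this product is at least $-t_0$. Therefore
$$\vartheta\ge\langle z',G(z')\rangle=\mathrm{avg}\;\alpha_i(q_{i1}-q_{i2})g_i'\ge t_0(0.1-2\cdot0.02)=6\vartheta .$$
This is a contradiction, so $z$ or $z'$ is a solution. ∎

## D Proof of Theorem 3

**Parameters.** Let $N=\lfloor m/3\rfloor$, $n=\lfloor N/C_2\rfloor$ and $K=H^{1/8}$. Repeat a constraint if needed to reach exactly $m$ constraints.

For a $K$-field $G$, use the rules and the value of $\delta$ from Lemma 6. Then $4NL=O(N^7K^4)=O(m^7\sqrt H)$. This is at most $H$ when $H\ge m^{15}$ and $m_0$ is large. Moreover,
$$d=2(7N+1)\le5m,\qquad\varepsilon_0\ge\frac{H}{1100m^2}\ge1.$$

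The memory stores $I$, the round number capped at $NL$, the current root, and $9N$ counters capped at $L$. It ranges over a set $\mathcal Z$ of size $H^{O(m)}$ that does not depend on $G$.

**Hiding the memory.** Let $M=\lceil H^{2m}\rceil$, and let $\sigma:[M|\mathcal Z|]\to\mathcal Z$ be an $M$-to-one map. Define a CMDP $\mathcal M_{G,\sigma}$ whose states are the start state and the pairs $(o,y)$, where $o$ is a block label and $y\in[M|\mathcal Z|]$.

From $(o,y)$, first draw $(o',\mu')$ by the original transition from $(o,\sigma(y))$. Then draw $y'$ uniformly from $\sigma^{-1}(\mu')$ and move to $(o',y')$. Transitions from the start state are renamed in the same way.

The family consists of all $\mathcal M_{G,\sigma}$, and $\log S=O(m\log H)$. The proof of Lemma 3 applies unchanged and gives claims 1 and 2.

**Every possible output is close to a label policy.** Suppose a learner uses $B\le H^m$ samples; otherwise there is nothing to prove. Draw $\sigma$ uniformly.

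For a stationary policy $\pi$, let $\pi_\sigma(\cdot|o,\mu)$ be the average of $\pi(\cdot|o,y)$ over $y\in\sigma^{-1}(\mu)$. Let $\bar\pi(\cdot|o)$ be its average over all $y$. Names are redrawn at each step, so $\pi$ has the same values in $\mathcal M_{G,\sigma}$ as $\pi_\sigma$ has in the original CMDP.

Fix the learner's internal randomness. Its output is determined by the $B$ states that it receives. It therefore lies in a set of at most $S^B$ policies, and this set does not depend on $\sigma$. By Fact 2 and a union bound, all these policies satisfy
$$|\pi_\sigma(1|o,\mu)-\bar\pi(1|o)|\le H^{-2}\qquad\text{for all }o,\mu,$$
except with probability $2S^{B+1}\exp(-2MH^{-4})\le1/6$.

On this event, (P1) shows that the values of $\pi$ and $\bar\pi$ differ by at most $1\le\varepsilon_0$. So, with probability at least $2/3-1/6=1/2$, the label policy $\bar\pi$ violates each constraint by at most $2\varepsilon_0$.

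**The reduction.** Given query access to $G$, draw $\sigma$ and simulate the learner. Each sample needs at most two queries to $G$. Compute the scores $q$ of $\bar\pi$ from (1), which needs no queries. Then evaluate the rules at $q$, using two more queries.

By Lemmas 4 and 6, one of these queries is a solution with probability at least $1/2$. Lemma 5 gives
$$2B+2\ge K^{c_1n}=H^{c_1n/8}.$$
Hence $B\ge H^{cm}$ for an absolute constant $c>0$. ∎

## E Proof of Theorem 4

Take a game with $n$ players and the constant $\epsilon_*$ from Fact 3. A mixed profile is a vector $u\in[0,1]^n$ of probabilities of action 1. Let $\Delta_k(u)$ be the payoff of action 1 minus that of action 0 for player $k$. It depends on at most three coordinates and is $6$-Lipschitz in $\ell_\infty$.

A profile is an $\epsilon_*$-approximate equilibrium if, for all $k$,
$$\Delta_k(u)>\epsilon_*\Rightarrow u_k=1,\qquad\Delta_k(u)<-\epsilon_*\Rightarrow u_k=0.\tag{3}$$

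**The rules.** Use $N=n^2$ blocks, indexed by pairs $(k,l)$, and let $\delta=\epsilon_*/6$. Given $q$, define profiles $u$ and $u^1,\dots,u^n$ by
$$u_k=\min_lq_{(k,l),0},\qquad u^k_l=q_{(k,l),1}.$$
Set $J_{(k,l)}(q)=0$ if $\Delta_k(u)>0$. Otherwise set it to $1$ if $\Delta_l(u^k)>0$, and to $2$ if $\Delta_l(u^k)\le0$. Changing $q$ by at most $\delta$ changes each of these payoff differences by at most $\epsilon_*$.

**Consistent scores give an equilibrium.** Let $q$ be $\delta$-consistent. If $\Delta_k(u)>\epsilon_*$, then (C2) gives $q_{(k,l),0}=1$ for all $l$, so $u_k=1$.

Hence either $u$ satisfies (3), or some $k$ has $\Delta_k(u)<-\epsilon_*$ and $u_k>0$. In the second case, consider any $l$.

- If $\Delta_l(u^k)>\epsilon_*$, then (C2) gives $u^k_l=1$.
- If $\Delta_l(u^k)<-\epsilon_*$, then (C2) gives $q_{(k,l),2}=1$. Since $q_{(k,l),0}\ge u_k>0$, (C1) gives $u^k_l=0$.

Thus $u^k$ satisfies (3). All $n+1$ candidate profiles can be checked in polynomial time.

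**The CMDP has polynomial size.** Take $H=4NL$, which is polynomial in $n$ and gives $\varepsilon_0\ge1$.

Once the target $I=(k,l)$ is drawn, $J_I$ needs only three coordinates of $u$ and three of $u^k$. The blocks are observed one after another. So the memory needs only $I$, the capped round number, the current root, the nine counters of the block under observation, three running minima and three stored scores.

Each stored number is a score computed from nine counters, and has $O((L+1)^9)$ possible values. The transition table can therefore be written in polynomial time.

**Full support.** Mix the initial distribution with the uniform distribution on states, giving the latter weight $\varepsilon_0/(2H)$. Then $1/\min_s\rho(s)$ is polynomial. All values change by at most $\varepsilon_0/2$, so Slater's condition still holds. The functions $Q^*_\lambda$ are unchanged.

A policy that depends only on the features is a label policy. If it is $1$-optimal, it violates the original constraints by at most $\frac32\varepsilon_0$. By (P1), rounding its action probabilities to accuracy $H^{-2}$ keeps the violation below $3\varepsilon_0$. Lemma 4 then gives $\delta$-consistent scores, and hence an approximate equilibrium. ∎

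## F External Results

**Fact 1** (Gaussian operator norm bound and uniform convergence for halfspaces [24]). For every $\epsilon>0$, there is a constant $C$ such that the following holds for $N\ge Cn$. With positive probability, $N$ independent standard Gaussian vectors in $\mathbb R^n$ form a matrix of operator norm at most $2\sqrt N$, and the fraction of them in every open or closed halfspace is within $\epsilon$ of its Gaussian measure.

**Fact 2** (Hoeffding [25]). The mean of $M$ numbers drawn without replacement from a population in $[0,1]$ differs from the population mean by more than $\xi$ with probability at most $2e^{-2M\xi^2}$.

**Fact 3** (Rubinstein [23]). There is a constant $\epsilon_*\in(0,1)$ for which it is PPAD-hard to find an $\epsilon_*$-approximate Nash equilibrium of a two-action polymatrix game of degree three, with payoffs in $[0,1]$.
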